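# Which Optimal Paths Does Q-learning Follow? Exact Convergence Rates and Visit Frequencies under Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe reinforcement learning algorithm of Kim, Gupta, Choi and Hwang refits its policy to the greedy labels of a $Q$-table after every step. It runs with a constant learning rate $\beta$ in deterministic grid worlds, where many paths can be optimal. We ask how it divides its episodes among these paths. From an optimistic table, the greedy agent never settles on one of them, and its error after $k$ episodes has exact order $k^{\kappa}(1-\beta)^{k/w}$. Here $w$ is the least number of optimal paths that cover all the optimal actions, and $\kappa$ is an explicit rational number. No schedule of optimal paths has a better exponential rate. As $\beta\to0$, the visit frequencies approach the flow of maximum Bose–Einstein entropy subject to explicit lower bounds. On an open $n\times n$ grid, for every $\beta\in(0,1)$, every interior cell is visited with the same limiting frequency $1/(n-1)$.

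## 1 Introduction

Navigation problems usually have many optimal solutions, since moves can be reordered. Kim et al. [1] solve such problems with an Actor-Critic method. The Critic performs $Q$-learning [2] over the safe actions, and the Actor is a support vector machine that reproduces the table of greedy labels. Their experiments plot the change of the $Q$-table per episode and display a converged policy. This raises a question: which of the tied paths does the Actor select, and how does that choice shape the plotted curve?

Existing rates for $Q$-learning mostly take the sampling law as given. This includes sample complexity bounds [3, 4] and the switching system analyses of constant learning rates [5, 6]. Zhang and Xie [7] show how ties change the bias caused by noise. These works cover stochastic problems, which we do not. However, they do not determine the sampling law of an agent that acts on its own table.

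For greedy agents with optimistic values, real-time search theory shows that only optimal actions are eventually used [8, 9], and it bounds the learning time when $\beta=1$ [10]. It does not say how the optimal actions share the visits when $\beta<1$. The closest work we know is that of Schaul et al. [11]. They document persistent switching of greedy policies and note that incremental tabular updates can produce it, but they give no law for the resulting paths or errors.

We determine both. The proofs use fluid limits, a technique from queueing theory [12], and the progressive filling procedure for max-min fairness [13]. The entropy that appears is the one Barvinok used for random contingency tables [14].

Section 2 describes the learning process and Section 3 states the results. Section 4 evaluates them on examples, and Section 5 lists what remains open. The main proofs are in the Appendix.

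## 2 Problem Formulation

Let $\mathcal X$ and $\mathcal U$ be finite state and action sets, with deterministic dynamics $f$, reward $r$ and discount factor $\gamma\in(0,1]$. Each episode starts at a fixed nonterminal state $x_0$ and stops at a terminal state, whose value is zero. As in [1], only actions in $\mathcal U_{\rm safe}(x)$ are allowed, and each step performs the update

$$Q(x,u)\leftarrow(1-\beta)Q(x,u)+\beta\Big(r(x,u)+\gamma\max_{u'\in\mathcal U_{\rm safe}(x')}Q(x',u')\Big),\qquad x'=f(x,u),\tag{1}$$

with constant $\beta\in(0,1)$. The *label* of $x$ is a safe action maximizing $Q(x,\cdot)$, with ties broken arbitrarily. By Theorem 1 of [1], we may identify the Actor with the table of labels. With probability $\epsilon$ the agent takes a uniformly random safe action, and otherwise it takes the label. We make two assumptions.

1. Every safely reachable nonterminal state has a safe action. The Bellman equation over safe actions has a solution $Q^*$, with state values $V^*$, and its optimal actions form no cycle.
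2. The initial table is optimistic: $Q>Q^*$ at every safe pair.

Both hold if $\gamma=1$, rewards are negative, the goal is safely reachable from every safe state, and the table starts at zero.

Let $G$ be the directed acyclic multigraph of optimal actions at the states that optimal actions reach from $x_0$. Merge its terminal states into one sink $z$. In $G$, "state" means a vertex other than $z$. An edge $e$ has tail $e^-$ and head $e^+$. A *unit flow* is a nonnegative flow of value one from $x_0$ to $z$.

After $k$ episodes, let $N_e(k)$ be the number of uses of $e$, and put

$$E_e(k)=Q_e(k)-Q^*_e,\qquad D_x(k)=\max_{e\in G,\ e^-=x}E_e(k),\qquad D_z=0 .$$

For large $k$, $D_x$ equals the value error $\max_uQ(x,u)-V^*(x)$ (Lemma 1). We seek the asymptotics of $D_x$ and $N_e$. The notation $a\asymp b$ means that $a/b$ eventually stays between positive constants, which may depend on the run.

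## 3 Solution Approach

Using an action lowers its optimistic value, so tied actions take turns. Each value is also held up by the values downstream, which couples the turns across the whole graph. The coupling is described by cuts.

**Definition 1** A set $A$ of states is *initial* if it contains every predecessor of each of its members. Its *cut* $\delta A$ is the set of edges leaving it. The *width* of $G$ is $w=\max_A|\delta A|$, the maximum being over initial sets.

Each optimal path crosses each nonempty cut exactly once. By Dilworth's theorem [15], $w$ is also the least number of optimal paths that cover all edges of $G$.

Algorithm 1 assigns a rate $\rho_x$ to every state. We write $\rho_e=\rho_{e^-}$ and call $\sum_{e\in\delta A}\rho_e$ the *load* of $A$.

> **Algorithm 1: Rates by progressive filling**
>
> Set $A_0=\emptyset$. For $i=1,2,\dots$, until every state has a rate:
> 1. Give all states outside $A_{i-1}$ a common provisional rate $\rho^{(i)}$. Take the largest value for which every initial set containing $A_{i-1}$ has load at most 1.
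> 2. Let $A_i$ be the union of those sets whose load equals 1.
> 3. Fix $\rho_x=\rho^{(i)}$ on the $i$-th *level* $A_i\setminus A_{i-1}$.

No edge enters an initial set, so its load is the sum over its states of outgoing minus incoming rates. Hence the loads of $A\cup B$ and $A\cap B$ add up to those of $A$ and $B$. It follows that $A_i$ has load 1 and that $1/w=\rho^{(1)}<\rho^{(2)}<\cdots$. In particular, $A_1$ is the largest initial set whose cut has $w$ edges.

**Definition 2** An initial set $A$ is *tight* if it has load 1 and $A_{i-1}\subseteq A\subseteq A_i$ for some $i$. An edge is *tight* if it leaves a tight set, and *slack* otherwise. The *blocks* are the connected components of the states under the slack edges, ignoring direction.

A tight set is a union of blocks that no edge enters. Thus each block lies in one level, and the tight edges form an acyclic graph on the blocks. Let $d(x)$ be the length of a longest path in that graph from the block of $x_0$ to the block of $x$, and set

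$$\kappa=\frac1w\sum_{e\in\delta A_1}d(e^-).$$

**Theorem 1** Let $\epsilon=0$ and $\beta\in(0,1)$.

1. *Exact order*: For each $x\in A_1$,
$$D_x(k)\asymp k^{\kappa-d(x)}(1-\beta)^{k/w}.$$
The total absolute change of the $Q$-table during episode $k$ is $\asymp k^\kappa(1-\beta)^{k/w}$.
2. *Rates and frequencies*: For each state, $D_x(k)=(1-\beta)^{\rho_xk+o(k)}$. For each tight edge, $N_e(k)/k\to\rho_e$.
3. *Recurrence*: For some $T$, every edge of $G$ is used in every $T$ consecutive episodes.

*Proof.* Given in the Appendix. ∎

The cuts need not determine the frequencies of the slack edges. For small $\beta$, an entropy does. Among the unit flows with $\phi_e\ge\rho_e$ for all $e$, let $\phi^*$ maximize

$$H(\phi)=\sum_e\Big[\phi_e\log(\gamma\phi_e)-(\phi_e-\rho_e)\log(\phi_e-\rho_e)\Big].$$

The Appendix shows that such flows exist, and $H$ is strictly concave. For $\gamma=1$, up to an additive constant, $H$ is the Bose–Einstein entropy $\sum_e\rho_e[(1+s_e)\log(1+s_e)-s_e\log s_e]$ of the surpluses $s_e=\phi_e/\rho_e-1$.

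**Theorem 2**

1. *Selection among optimal paths*: For $\epsilon=0$, uniformly over optimistic initial tables and tie-breaking rules,
$$\lim_{\beta\to0}\ \limsup_{k\to\infty}\ \max_e\left|N_e(k)/k-\phi_e^*\right|=0.$$
2. *Exploration*: For each $\beta$ and $\eta>0$ there is $\epsilon_0>0$ with the following property. If the exploration probability is eventually at most $\epsilon_0$, then almost surely, for all large $k$,
$$\left|\frac{\log D_x(k)}{k\log(1-\beta)}-\rho_x\right|\le\eta,\qquad\left|\frac{N_e(k)}k-\rho_e\right|\le\eta$$
for every state $x$ and tight edge $e$. In particular, Theorem 1(2) holds almost surely whenever the exploration probability tends to zero.

*Proof.* Given in the Appendix. ∎

For the Actor, Theorem 1 has two consequences.

**Corollary 1** Let $\epsilon=0$.

1. *Convergence*: The labels on $G$ converge if and only if the optimal path is unique. At each state of $G$ with several optimal actions, the label changes $\asymp k$ times in $k$ episodes.
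2. *Optimality*: Any sequence of $k$ optimal paths, even one chosen with knowledge of $Q^*$, leaves $\max_{e\in G}E_e\ge(1-\beta)^{k/w}\min_{e\in G}E_e(0)$. The greedy agent therefore attains the best exponential rate among such schedules.

*Proof.* The first statement follows from Theorem 1(3) and the eventual optimality of the labels (Lemma 1). For the second, some edge of a largest cut is used at most $k/w$ times. By optimism, an update (1) multiplies its error by at least $1-\beta$. ∎

## 4 Numerical Results

The numbers below are evaluations of the formulas. No simulations were run.

**Open grid.** Take the cells $\{0,\dots,m\}^2$, where $m=n-1$, with start $(0,0)$, goal $(m,m)$ and reward $-1$ per move. The optimal moves go right or up.

Give weight $m-i$ to $(i,0)\to(i+1,0)$ and weight $j+1$ to $(m,j)\to(m,j+1)$. Treat the other two walls symmetrically, and give all other edges weight 1. These weights form a flow of value $2m$. A cut therefore has at most $2m$ edges, with equality exactly when they all have weight 1.

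It follows that $w=2m$ and $A_1=\{0,\dots,m-1\}^2\cup\{(m,0),(0,m)\}$, and that every edge of weight 1 is tight. The cells $(i,0)$ and $(0,j)$ with $i,j<m$ form one block, and the other cells of $A_1$ are singleton blocks. Interior cells have $d(i,j)=i+j-1$, while $d(m,0)=d(0,m)=1$. Thus

$$\kappa=\frac1m\Big(1+\sum_{j=1}^{m-1}(m+j-2)\Big)=\frac{3m^2-7m+6}{2m}.$$

The table uses the grid sizes and the learning rate $\beta=0.07$ of [1].

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| Number of optimal paths | 20 | 70 | 252 | 924 | 3432 | 12870 |
| $w$ | 6 | 8 | 10 | 12 | 14 | 16 |
| $\kappa$ | 2 | 13/4 | 23/5 | 6 | 52/7 | 71/8 |
| Limiting episodes per tenfold error reduction | 190 | 254 | 317 | 381 | 444 | 508 |

Each interior cell has two tight outgoing edges, so its limiting visit frequency is $1/m$ for every $\beta$. This differs greatly from choosing a shortest path uniformly. For $n=9$, the agent visits $(1,7)$ in 12.5% of its episodes, while a uniform shortest path does so with probability $64/12870\approx0.5\%$.

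**Two routes to a junction.** Let $\gamma=1$. Suppose that $x_0$ reaches $y$ by one move of reward $-2$ or by two moves of reward $-1$, and that three tied actions lead from $y$ to the goal. Then $w=3$, $\kappa=0$, and both routes are slack.

Let the two-move route carry flow $a/3$. Maximizing $H$ gives $(3-a)/(2-a)=a^2/(a-1)^2$ with $1<a<2$. As $\beta\to0$, the share of that route therefore tends to $(7+\sqrt{13})/18\approx0.589$.

## 5 Conclusions and Future Work

With optimistic values and a constant learning rate, the greedy Actor keeps using every optimal action available along its paths. Its local choices cover these actions as efficiently as possible, and the graph $G$ alone determines both exponents in its error curve.

The polynomial factor and the entropy law are proved only for $\epsilon=0$. We have not determined the polynomial factors outside $A_1$. We also do not know whether the frequencies of slack edges always converge at a fixed $\beta$.

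## Broader Impact

The results bear on stopping rules. A test that waits for the policy table to stabilize may never succeed, even after every episode has become safe and optimal.

## References

[1] K. Kim, A. Gupta, H.-C. Choi, I. Hwang. Safety-guaranteed reinforcement learning based on multi-class support vector machine. arXiv:2006.07446, 2020.

[2] C. Watkins, P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[3] G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548, 2021.

[4] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[5] D. Lee, J. Hu, N. He. A discrete-time switching system analysis of Q-learning. arXiv:2102.08583, 2021.

[6] D. Lee. Switching theory for Q-learning. arXiv:2604.19569, 2026.

[7] Y. Zhang, Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

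[8] R. Korf. Real-time heuristic search. *Artificial Intelligence* 42, 1990.

[9] A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72, 1995.

[10] S. Koenig, R. Simmons. Complexity analysis of real-time reinforcement learning. *AAAI*, 1993.

[11] T. Schaul, A. Barreto, J. Quan, G. Ostrovski. The phenomenon of policy churn. *NeurIPS*, 2022.

[12] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5, 1995.

[13] D. Bertsekas, R. Gallager. *Data Networks*, 2nd ed. Prentice Hall, 1992.

[14] A. Barvinok. What does a random contingency table look like? *Combin. Probab. Comput.* 19, 2010.

[15] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 1950.

## Appendix

Write $q=1-\beta$ and $\lambda=-\log q$. Constants $c,C>0$ may change between lines. Statements about derivatives hold almost everywhere. The first lemma adapts the optimism argument of [8, 9].

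**Lemma 1** For any exploration probabilities, almost surely every episode ends and every edge of $G$ is used infinitely often. From some time on, the label of each visited state is optimal, a use of $e\in G$ performs

$$E_e\leftarrow qE_e+\beta\gamma D_{e^+},\tag{2}$$

and $E_e\ge\gamma D_{e^+}$. In particular, the errors on $G$ are then nonincreasing. If $\epsilon=0$, then eventually $qD_{e^-}\le E_e\le D_{e^-}$ as well.

*Proof.* Under (1), the errors of all safe pairs stay positive and their maximum does not increase. Let $S$ be the set of pairs used infinitely often. At each visit the label is taken with probability at least $1/|\mathcal U|$. So, almost surely, any pair that is the label at infinitely many visits belongs to $S$.

Put $\bar E_e=\limsup E_e$ and $\zeta_e=V^*(e^-)-Q^*_e\ge0$. The maximum in an update of $e$ is the entry of the label at the next visit, or at the present visit if $e$ is a loop. Hence for $e\in S$, either $e^+$ is terminal and $\bar E_e=0$, or

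$$\bar E_e\le\gamma(\bar E_{e'}-\zeta_{e'})\quad\text{for some }e'\in S\text{ leaving }e^+.$$

Iterating $e\mapsto e'$ cannot close a cycle, because every cycle contains a pair with $\zeta>0$. The iteration thus reaches a terminal state, and $\bar E=0$ on $S$.

A label has value at least $V^*$, so recurring labels are optimal. Eventually, then, an episode contains fewer than $|\mathcal X|$ consecutive greedy steps, and so almost surely every episode ends.

An optimal action at a state visited infinitely often belongs to $S$. Otherwise its entry would stay at a constant above $V^*$ while the label's entry tends to $V^*$. Starting from $x_0$, we conclude that all edges of $G$ belong to $S$. Optimality of the labels gives (2).

Next, argue in reverse topological order, so that $D_{e^+}$ is eventually nonincreasing. The inequality $E_e<\gamma D_{e^+}$ cannot persist, since $E_e$ would be positive and nondecreasing while tending to zero. Once $E_e\ge\gamma D_{e^+}$ holds, (2) preserves it.

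Finally, just before a greedy use of $e$ we have $E_e=D_{e^-}$. The use multiplies $E_e$ by at least $q$, and $D_{e^-}$ does not increase afterwards. ∎

We renumber the episodes so that these conclusions hold from $k=0$. Until the last proof, $\epsilon=0$. Put $\ell_x=-\log D_x$, and define the *gap* of $e$ by $g_e=\ell_{e^+}-\ell_{e^-}\ge\log\gamma$.

Define the *waste* $W_e(k)$ as the sum of $\log\big(1+\beta\gamma D_{e^+}/(qE_e)\big)$ over the uses of $e$ so far, evaluated just before each use. Each term lies in $[0,\lambda]$, and for a greedy use it equals

$$\log\big(1+(\beta\gamma/q)e^{-g_e}\big).\tag{3}$$

By (2), $-\log E_e$ has the same increments as $\lambda N_e-W_e$. By Lemma 1, over any interval of episodes,

$$\big|\text{increment of }(\lambda N_e-W_e-\ell_{e^-})\big|\le\lambda.\tag{4}$$

A *fluid solution* consists of Lipschitz functions $L_x(t)$ and $n_e(t)$, with $L_z=\infty$, such that $n'$ is a unit flow and

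$$L_{e^-}\le L_{e^+},\qquad 0\le L_{e^-}'\le n_e',\qquad L_{e^-}'=n_e'\ \text{ when }L_{e^-}<L_{e^+}.\tag{5}$$

Fluid solutions arise as follows. Take runs whose learning rates are bounded away from 1, episodes $k_j$, and scales $M_j\to\infty$. Consider the increments of $\ell_x/M_j$ and $\lambda N_e/M_j$ from episode $k_j$ to episode $k_j+\lceil tM_j/\lambda\rceil$. They are 1-Lipschitz in $t$ up to $o(1)$, so a subsequence converges uniformly on bounded intervals. If the starting values $\ell_x(k_j)/M_j$ also converge, the limit is a fluid solution. This follows from (4), since by (3) a gap of order $M_j$ produces only $o(M_j)$ waste.

Call $A$ *settled from* $t_0$ if $n_e'=\rho_e$ on $\delta A$ for $t\ge t_0$. Suppose that $A$ is empty or tight, with $A_{i-1}\subseteq A\subsetneq A_i$. For initial $B\supsetneq A$, define

$$R(B)=\frac{1-\sum_{e\in\delta B\cap\delta A}\rho_e}{|\delta B\setminus\delta A|}.$$

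By Algorithm 1, $R(B)\ge\rho^{(i)}$, with equality exactly when $B$ is a tight subset of $A_i$.

Let $m_B(t)$ be the mean of $L_{e^-}(t)$ over $e\in\delta B\setminus\delta A$. Let $m(t)=\min_{x\notin A}L_x(t)$, and let $B(t)$ consist of $A$ and the states attaining this minimum.

**Lemma 2** Let $A$ be as above and settled from $t_0$. Then $m_B'\le R(B)$ and $m'=R(B(t))$ for $t\ge t_0$.

Suppose also that $B\subseteq A_i$ is tight and that $A\subsetneq B\subseteq B(t_1)$ for some $t_1\ge t_0$. Then $B$ is settled from $t_1$, and

$$L_x(t)=m(t_1)+\rho^{(i)}(t-t_1)\qquad(x\in B\setminus A,\ t\ge t_1).$$

*Proof.* The flow across $\delta B$ is one, so the mean of $n_e'$ over $\delta B\setminus\delta A$ is $R(B)$. By (5), $m_B'\le R(B)$.

The set $B(t)$ is initial, and $L$ increases strictly along each edge of $\delta B(t)\setminus\delta A$. At a time when all these functions are differentiable, such edges have $n_e'=L_{e^-}'=m'$. Hence $m'=R(B(t))$.

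For the second assertion, these two facts give

$$m(t)\ge m(t_1)+\rho^{(i)}(t-t_1)\ge m_B(t)\ge m(t).$$

So $L=m$ at the tails of all edges in $\delta B\setminus\delta A$. Every $x\in B\setminus A$ has a path to such a tail, so $L_x=m$ too. On these edges $n_e'\ge\rho^{(i)}$, and the mean is $\rho^{(i)}$, so equality holds. ∎

**Proof of Theorem 1(2).** Take $k_j=0$, so that $L(0)=0$. Apply Lemma 2 successively with $A=A_{i-1}$, $B=A_i$ and $t_1=0$. This gives $L_x(t)=\rho_xt$ for all $x$, and so $n'\ge\rho$. A tight cut has load one and carries flow one. Therefore

$$\text{unit flows }\phi\ge\rho\text{ exist, and each of them equals }\rho\text{ on the tight edges.}\tag{6}$$

Every subsequential limit thus has the asserted rates and frequencies. ∎

Two further facts follow. By (4), $W_e(k)=o(k)$ on tight edges. On edges between different levels, $g_e$ grows linearly, so $W_e$ is bounded by (3).

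Let $\sigma(k)$ be the largest $|g_e(k)|$ over slack edges, or zero if there are none.

**Lemma 3** The sequence $\sigma(k)$ is bounded, and Theorem 1(3) holds. For $\beta\le1/2$, $\limsup_k\sigma(k)$ is bounded by a constant depending only on $G$ and $\gamma$.

*Proof.* First consider a fluid solution whose slack gaps $L_{e^+}-L_{e^-}$ start at most 1, and in which $L$ is always smaller on earlier levels than on later ones. We claim that after a time $T_0$ depending only on $G$, all slack gaps vanish and $L_x'=\rho_x$ for all $x$.

Suppose that $A$ is as in Lemma 2 and settled from $t_0$, beginning with $A=\emptyset$ and $t_0=0$. The slack gaps at $t_0$ are at most $1+t_0$. Sort the values $L_x(t_0)$ for $x\in A_i\setminus A$. Let $B$ consist of $A$ and the states before the first jump exceeding $1+t_0$, with $B=A_i$ if there is no such jump.

The set $B$ is initial and no slack edge leaves it. By (6) its load is one, so it is tight. Lemma 2 gives

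$$m(t)\le m_B(t)\le m(t_0)+|\mathcal X|(1+t_0)+\rho^{(i)}(t-t_0).$$

The positive values of $R-\rho^{(i)}$ are bounded below in terms of $G$. Since $m'=R(B(t))$, we must have $R(B(t_1))=\rho^{(i)}$ for some $t_1\in[t_0,t_0+C(1+t_0)]$.

By Lemma 2, the larger tight set $B(t_1)$ is settled from $t_1$. Its new states then share one value of $L$, which grows at rate $\rho^{(i)}$. Each such step adds whole blocks, and at most $|\mathcal X|$ steps are needed. This proves the claim.

Put $T_1=T_0+1$. In each run, choose $k_0$ after which the total waste on edges between levels is at most 1. We show that for some $M_0$, if $k\ge k_0$, $M\ge M_0$ and $\sigma(k)\le M$, then

$$\sigma\big(k+\lceil T_1M/\lambda\rceil\big)\le M/2,\quad\text{and every edge is used in between.}\tag{7}$$

Otherwise, take counterexamples with $M_j\to\infty$. The starting values $\ell_x(k_j)/M_j$ may be unbounded, so we modify them. Within each level, shrink every jump larger than $T_1+1$ between consecutive sorted values to $T_1+1$. Then translate the levels so that they lie in order, $T_1+1$ apart, starting at zero. The new values are bounded, and the slack gaps are unchanged.

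Every edge whose gap was changed has a positive modified gap throughout $[0,T_1]$. It also has $o(M_j)$ waste, by the choice of $k_0$ if it joins two levels and by (3) otherwise. So a subsequential limit is a fluid solution of the kind just treated. Its slack gaps vanish at $T_1$, and $n_e(T_1)-n_e(T_0)\ge\rho_e>0$. This contradiction proves (7).

The counterexamples could have come from different runs, so one $M_0$ serves all $\beta\le1/2$. Iterate (7) with $M=\max(M_0,\sigma(k))$. Eventually $M=M_0$, and within each later window $\sigma\le(1+T_1)M_0+2\lambda$ by (4). ∎

**Proof of Theorem 1(1).** Consider only the blocks in $A_1$. Let $b_0$ be the block of $x_0$, and let $I$ be the set of tight edges with both ends in $A_1$. Let $c_b\ge1$ be the number of tight edges leaving $b$, including those in $\delta A_1$. All these edges carry flow $1/w$ in (6). Hence $c_{b_0}=w$, no edge enters $b_0$, and exactly $c_b$ edges enter any other block $b$.

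For a function $v$ on blocks, write $v_x$ for its value on the block of $x$, and define

$$(\Delta v)_b=c_bv_b-\sum_{e\in I,\ e^+\in b}v_{e^-},\qquad(\operatorname{div}W)_b=\sum_{e\in I,\ e^-\in b}W_e-\sum_{e\in I,\ e^+\in b}W_e .$$

The degree identities give

$$2\langle v,\Delta v\rangle=\sum_{e\in I}(v_{e^-}-v_{e^+})^2+\sum_{e\in\delta A_1}v_{e^-}^2+wv_{b_0}^2\ \ge\ c\|v\|^2.\tag{8}$$

By Lemma 3, $\tilde u_x=\lambda k/w-\ell_x$ is constant on each block up to $O(1)$. By (4), $\lambda(N_e-k/w)=W_e-\tilde u_{e^-}+O(1)$. The waste on $\delta A_1$ is bounded, so conservation of visits at each block gives $\Delta\tilde u=\operatorname{div}W+O(1)$.

Interpolate $W$ linearly between multiples of the $T$ in Theorem 1(3), and define $u(t)$ by

$$\Delta u=\operatorname{div}W.\tag{9}$$

Then $u=\tilde u+O(1)$, so $h_e:=u_{e^-}-u_{e^+}=g_e+O(1)$ on $I$. In each window of $T$ episodes, every edge is used and its gap changes by $O(1)$. Since gaps are bounded below, (3) gives

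$$c\,e^{-h_e}\le W_e'\le C\,e^{-h_e}\qquad(e\in I).\tag{10}$$

We will prove that

$$u_{b_0}-u_b=d(b)\log t+O(1).\tag{11}$$

This is trivial if $I$ is empty, so assume it is not.

*Lower bound in (11).* Let $\mu=\min_{e\in I}h_e$, and use $s=\sum_{e\in I}W_e$ as the time variable. Then $W$, $u$ and $\mu$ are Lipschitz in $s$. Take any $s$-intervals of lengths $M_j\to\infty$, and divide both time and increments by $M_j$. Along a subsequence the increments converge uniformly, and each $(h_e-\mu)/M_j$ either converges uniformly or tends to infinity.

By (10), $dW_e/ds\le Ce^{-(h_e-\mu)}$. So in the limit, $W_e'>0$ only where the limit of $(h_e-\mu)/M_j$ vanishes. At almost every such point, $h_e'=\mu'$. Since $\sum_eW_e'=1$, the limit satisfies

$$\mu'=\sum_{e\in I}W_e'h_e'=\langle u',\operatorname{div}W'\rangle=\langle u',\Delta u'\rangle .$$

Depth increases by at least one along each edge of $I$, so $\langle d,\Delta u'\rangle=\langle d,\operatorname{div}W'\rangle\le-1$. Thus $\|u'\|$ is bounded below, and (8) gives $\mu'\ge2c_0$ for some $c_0>0$ depending only on $G$.

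The intervals were arbitrary, so for some $M$ the function $\mu$ gains at least $c_0M$ on every $s$-interval of length $M$. Consequently

$$\mu(s_1)\le\mu(s_2)-c_0(s_2-s_1)+C\qquad(s_1\le s_2).$$

By (10), $dt/ds\le Ce^{\mu}$. Integrating gives $t\le Ce^{\mu(t)}$, so $h_e\ge\log t-C$ for every $e\in I$. Summing along a longest path to $b$ proves the lower bound.

*Upper bound in (11).* We return to the variable $t$. Let $b\ne b_0$, and assume (11) for its predecessors. Taking means over the edges entering $b$, put

$$p=d(b)-\operatorname{mean}d(e^-)\ge1,\qquad y=\operatorname{mean}h_e-p\log t .$$

The induction hypothesis gives $y=u_{b_0}-u_b-d(b)\log t+O(1)$. It also gives $h_e\ge y+\log t-C$ for each edge entering $b$.

By (9), the sum of $h_e$ over these edges is $-(\operatorname{div}W)_b$. Waste is nondecreasing, so (10) yields

$$y'\le\frac{Ce^{-y}-p}{t}.$$

Thus $y$ is bounded above for $t\ge1$, and (11) follows.

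*Conclusion.* Summing (9) over the blocks gives $\sum_{e\in\delta A_1}u_{e^-}=0$. With (11), this gives $u_b=(\kappa-d(b))\log t+O(1)$, which is the estimate for $D_x$.

The table changes by $O(D_{x_0})$ in an episode, because $\gamma D_{e^+}\le D_{e^-}$ on every edge. Conversely, each episode leaves $b_0$ by a tight edge $e$. There $E_e\asymp D_{x_0}$ and $D_{e^+}=o(D_{x_0})$, so this one update has size $\beta(E_e-\gamma D_{e^+})\asymp D_{x_0}$. ∎

**Proof of Theorem 2(1).** Suppose that along runs with $\beta_j\to0$ the limit superior exceeds $2\eta>0$. Divide run $j$ into windows of $\lceil1/\lambda\rceil$ episodes. The windows whose edge frequencies differ from $\phi^*$ by more than $\eta$ have positive upper density.

On tight edges, $W_e=o(k)$. So for all windows outside a set of density zero, the total waste on tight edges within $j$ windows on either side is below $1/j$. Choose a window with both properties, late enough that Lemma 3 bounds $\sigma$ on this neighborhood independently of $j$. Let it start at episode $k_j$.

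Use the time $t=\lambda(k-k_j)$, and subtract a constant from $\ell$ on each block. A subsequence of $\ell$ and of the increments of $\lambda N$ converges locally uniformly on $\mathbb R$. Denote the derivatives of the limits by $p_x$ and $\phi_e$. Then $\phi(t)$ is a unit flow, and (3) and (4) give

$$p_{e^-}=\phi_e\ \ (e\text{ tight}),\qquad p_{e^-}=(1-\gamma e^{-g_e})\phi_e,\quad\log\gamma\le g_e\le C\ \ (e\text{ slack}).\tag{12}$$

It suffices to show that every solution of (12) on $\mathbb R$ has $\phi\equiv\phi^*$, since that contradicts the choice of window.

*Positivity.* Fix a time of differentiability at which (12) holds. We show in reverse topological order that $p_x>0$ whenever an edge $e$ leaving $x$ has $\phi_e>0$. This is immediate unless $e$ is slack and $g_e=\log\gamma$. In that case $g_e$ is at its minimum, so $p_x=p_{e^+}$, which is positive by induction.

Conversely, $p_x>0$ forces positive flow on all edges leaving $x$. Starting from $x_0$, we find that all $p_x$ and $\phi_e$ are positive. Hence $g_e>\log\gamma$ on the slack edges at almost every time.

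*A Lyapunov function.* We show that $p_x\equiv\rho_x$ by induction over the blocks in topological order. Fix a block, with common rate $\rho$. Let $o_x$ be the number of tight edges leaving $x$. Let $\iota_x$ be the inflow to $x$ on tight edges, plus 1 if $x=x_0$. By induction each entering tight edge carries the constant flow $\rho_e$. Conservation and (6) give

$$\sum_xo_xp_x=\sum_x\iota_x=\rho\sum_xo_x .\tag{13}$$

With sums over the states and slack edges of the block, define

$$\Phi(\ell)=\sum_x(o_x-\iota_x/\rho)\,\ell_x-\sum_e\log(e^{g_e}-\gamma).$$

This function is convex, and by (13) it depends only on the gaps. It is continuous with values in $(-\infty,\infty]$. Where it is finite, (12), (13) and the inequality $1-a\le-\log a$ give

$$\begin{aligned}\Phi'&=\sum_x\iota_x\Big(1-\frac{p_x}\rho\Big)+\sum_e\phi_e\Big(1-\frac{p_{e^+}}{p_{e^-}}\Big)\\&\le-\sum_x\iota_x\log\frac{p_x}\rho+\sum_e\phi_e\log\frac{p_{e^-}}{p_{e^+}}\\&=-\sum_xo_xp_x\log\frac{p_x}\rho\ \le\ 0 .\end{aligned}$$

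The last equality uses flow conservation at each state. The last inequality follows from Jensen's inequality and (13). If $\Phi'=0$, then $p$ is constant on the block, and it equals $\rho$ by (13).

The times at which $\Phi$ is finite form a dense open set. No component of this set has a finite right endpoint, because $\Phi$ is nonincreasing there and would have to diverge. So $\Phi$ is finite and nonincreasing on all of $\mathbb R$.

Now translate the solution along times tending to $-\infty$, renormalizing $\ell$ on each block. The slack gaps are bounded and the integrated form of (12) passes to the limit. We obtain a solution with the same inflows on which $\Phi$ is constantly equal to $\lim_{t\to-\infty}\Phi$, and this value is finite by the previous paragraph.

On that solution $p\equiv\rho$ in the block, so $\phi_e=\rho/(1-\gamma e^{-g_e})$ on its slack edges. Flow conservation then says precisely that $\nabla\Phi=0$. By convexity, $\lim_{t\to-\infty}\Phi=\min\Phi$. Hence $\Phi$ is constant on the original solution too, and $p\equiv\rho$ there. This completes the induction.

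*Identification of the flow.* By (12), $\phi_e=\rho_e$ on tight edges. On slack edges $\phi_e>\rho_e$ and

$$\frac{\partial H}{\partial\phi_e}=\log\frac{\gamma\phi_e}{\phi_e-\rho_e}=\ell_{e^+}-\ell_{e^-}.$$

By (6), any other feasible flow differs from $\phi$ by a circulation on the slack edges. Circulations are orthogonal to these potential differences. Strict concavity gives $\phi=\phi^*$. ∎

**Proof of Theorem 2(2).** Let $J(k)$ count the exploratory steps in the first $k$ episodes. By Lemma 1, these episodes contain at most $|\mathcal X|(k+J)$ steps. If $|\mathcal X|\epsilon_0\le1/2$, the strong law of large numbers gives $J(k)\le3|\mathcal X|\epsilon_0k$ for all large $k$, almost surely.

Episodes with exploration contribute $O(J)$ steps, so $(N_e)$ is within $O(J)$ of a flow of value $k$. Exploratory uses contribute at most $\lambda J$ waste. Each also multiplies $E_e$ by at least $q$. Comparing with the last greedy use of $e$, or with time zero, gives $E_e\ge cq^{J}D_{e^-}$. So up to episode $k$, (4) holds with error $O(J(k))$ plus a constant depending on the run.

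If the statement failed, there would be runs with $\epsilon_0\to0$ that violate it at arbitrarily large episodes. Choose such episodes $K_j$ so large that $J(K_j)=o(K_j)$ and the constants of run $j$ are $o(K_j)$. Rescale from episode zero with $M_j=\lambda K_j$. A subsequence converges to a fluid solution with $L(0)=0$. As in the proof of Theorem 1(2), this solution has $L_x(1)=\rho_x$ at all states and $n_e(1)=\rho_e$ on tight edges, a contradiction. ∎
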